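# Reconstructing Smoothed Graphs from Random Subgraphs: Polynomial Time at Constant Retention and Smoothing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trace* of an $n$-node graph is the unlabeled subgraph that remains when each node is retained independently with probability $p$. McGregor and Sengupta proved that $O(p^{-2}\log n)$ traces determine almost every graph, provided $p$ is not too small. Their algorithms use exhaustive search, and they asked for efficient ones. We give randomized algorithms with the following high-probability guarantees:

- Fix $\varepsilon\in(0,1/2]$, and let the edges appear independently with *arbitrary unknown* probabilities in $[\varepsilon,1-\varepsilon]$. For $p\ge 10\varepsilon^{-1}\sqrt{\ln n/n}$, the graph can be reconstructed from $O(p^{-2}\log n)$ traces in time $n^{O_\varepsilon(\log(2/p))}$. For every constant $p<1$, this is polynomial time with the optimal order of traces.
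- For a uniformly random graph, bounds of the same form hold when every adjacency in every trace is flipped independently with a fixed probability below $1/2$. The constants then depend on that probability.

The main technical step bounds the norm of a principal submatrix of the tensor square of a random matrix, with no logarithmic loss.

**Keywords and phrases** graph reconstruction, smoothed analysis, semidefinite programming

## 1 Introduction

The goal in this paper is to recover a graph $G$ on the node set $V=[n]$, efficiently and up to isomorphism, in the following setting:

- **Traces:** Each sample is the unlabeled induced subgraph $G[A]$, where $A$ contains each node independently with probability $p$. This is the *unordered model* of McGregor and Sengupta [11].
- **Smoothed Graphs:** We call $G$ *$\varepsilon$-smoothed* if each pair of nodes $e$ is an edge independently with some probability $\pi_e\in[\varepsilon,1-\varepsilon]$. The algorithm knows $n$, $p$ and $\varepsilon$, but not the $\pi_e$.

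The case $\varepsilon=1/2$ is the uniform distribution, and so concerns *almost all* graphs. Smaller $\varepsilon$ covers an adversarially chosen graph in which each adjacency is then toggled with probability $\varepsilon$.

**Reconstruction from Traces.** The main theorem of [11] reconstructs almost all graphs with probability $1-\delta$ from $O(p^{-2}\log n\log(1/\delta))$ traces when $p=\tilde\Omega(n^{-1/6})$. A later paper by the same authors [12] reaches $p=\omega(\log n/\sqrt n)$ and allows noisy traces. Both papers compare traces by a search that takes at least exponential time for constant $p$, and both leave efficient reconstruction open. Smoothed and semi-random graphs have been studied for isomorphism testing [2] and for reconstruction from the deck [3].

**Graph Matching and Planted Cliques.** Comparing two traces is a graph matching problem. Ding and Li [5] match dense Erdős–Rényi graphs in polynomial time at any constant correlation, starting from a constant number of guessed *seeds*. Ding, Fei and Wang [4] allow unknown edge probabilities when the correlation tends to one. In both works every node has a partner, whereas two traces share only about a $p$ fraction of their nodes. Information-theoretic thresholds for partial overlap appear in [9, 15].

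We treat the comparison as a hidden clique problem in Levi's compatibility graph [10]. The idea of guessing a few members of a hidden clique and passing to their common neighborhood is due to Alon, Krivelevich and Sudakov [1]. Feige and Krauthgamer [6] used the theta function to find hidden cliques in semi-random graphs, and we use Schrijver's variant of it [14]. Their analyses start from independent edges, which the compatibility graph does not have.

### 1.1 Our Results

1. **Smoothed Graphs:** Fix $\varepsilon\in(0,1/2]$ and suppose that
$$p\ge 10\varepsilon^{-1}\sqrt{\ln n/n}.\tag{1}$$
Then $\lceil 3p^{-2}\ln n\rceil$ traces reconstruct an $\varepsilon$-smoothed graph with high probability in time $n^{O_\varepsilon(\log(2/p))}$ (Theorem 8). For constant $p$, the time is $n^{O(\log(1/(p\varepsilon)))}$. For uniformly random graphs and $p\ge Cn^{-1/3}\ln n$, with $C$ an absolute constant, it is $n^{2\log_2(1/p)+O(1)}$. Failure probability $\delta$ costs $O(p^{-2}\log(n/\delta))$ traces (Corollary 9).

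2. **Noisy Traces:** Fix $f<1/2$, and flip each adjacency in each trace independently with probability $f$. If $p\ge C_f\sqrt{\ln n/n}$, a uniformly random graph can be reconstructed with high probability from $O_f(p^{-2}\log n)$ traces in time $n^{O_f(\log(2/p))}$ (Theorem 10). Unlike [12], this result does not allow $f$ to approach $1/2$.

For $p$ bounded away from 1, the order $p^{-2}\log n$ is optimal: that many traces are needed just to see every two nodes together [11].

Throughout, $n$ is sufficiently large in terms of the fixed parameters, and implicit constants are absolute unless indicated. For a matrix, $\|\cdot\|$ is the operator norm.

## 2 Reconstruction of Smoothed Graphs

We keep the two-step plan of [11]:

1. *Align* every two traces, that is, decide which of their nodes come from the same node of $G$.
2. Use the resulting consistent labels to read each adjacency from a trace that contains both of its nodes.

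Our work is in the first step. Fix two traces $G[A]$ and $G[B]$. The analysis refers to nodes by their names in $V$, which the algorithm does not see.

### 2.1 Matches and Conflicts

► **Definition 1 (Matches).** *A* match *is an ordered pair of nodes $(u,v)$. It is* true *if $u=v$ and* false *otherwise. Distinct matches $(u,v)$ and $(w,z)$ are* compatible *if $u\ne w$, $v\ne z$, and $uw$ and $vz$ are both edges or both non-edges. Otherwise they* conflict. *A* clique *is a set of pairwise compatible matches.*

Compatibility within $A\times B$ can be read from the two traces. Write $\Delta_U=\{(u,u):u\in U\}$. Aligning the traces means finding the clique $\Delta=\Delta_{A\cap B}$, whose size we denote by $c$. Under (1), the Chernoff bound shows that with probability $1-O(n^{-10})$,
$$|A|,|B|\le 2pn\qquad\text{and}\qquad c\ge p^2n/2.\tag{2}$$

► **Lemma 2.** *Fix $U\subseteq V$ and a false match $(u,v)$. The number of members of $\Delta_U$ that conflict with $(u,v)$ stochastically dominates $\mathrm{Bin}(|U|,\varepsilon)$.*

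**Proof.** If $w\in\{u,v\}$, a conflict with $(w,w)$ is certain. Otherwise it occurs when exactly one of $uw$ and $vw$ is an edge, which has probability at least $\varepsilon$. Different $w$ involve different potential edges. ◀

The first half of the next proof adapts the bound on non-fixed points from [11, Theorem 2].

► **Theorem 3.** *Under (1), with probability $1-O(n^{-10})$, $\Delta$ is the unique largest clique in $A\times B$.*

**Proof.** Let $r=\lceil6\varepsilon^{-1}\ln n\rceil+1$. A false match in a clique shares a node with at most two other members. So a clique with $3r$ false matches contains $r$ matches on $2r$ distinct nodes. Their $\binom r2$ compatibility conditions are independent, and each holds with probability at most $1-\varepsilon$. Such a clique therefore exists with probability at most $n^{2r}e^{-\varepsilon r(r-1)/2}\le n^{-r}$.

Now fix $A,B$ satisfying (2). By Lemma 2, every false match conflicts with at least $\varepsilon c/2$ members of $\Delta$, except with probability $n^2e^{-\varepsilon c/8}\le n^{-10}$. A clique containing a false match then has size less than $c-\varepsilon c/2+3r$. This is at most $c$, since $\varepsilon c/2\ge25\varepsilon^{-1}\ln n$. ◀

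It is thus enough to produce a list of sets that includes $\Delta$, and then select the largest clique on the list. Guessing logarithmically many seeds, a standard device in graph matching (see [13]), gives a first such list.

► **Corollary 4.** *Under (1), two traces can be aligned in time $n^{O(\varepsilon^{-1}\log n)}$ with probability $1-O(n^{-10})$.*

**Proof.** Let $r=\lceil12\varepsilon^{-1}\ln n\rceil$. For each set of $r$ matches in $A\times B$, list the set of matches in $A\times B$ that conflict with none of them. Given (2), fix an $r$-set $U\subseteq A\cap B$. By Lemma 2, the guess $\Delta_U$ produces $\Delta$ except with probability $n^2(1-\varepsilon)^r\le n^{-10}$. ◀

### 2.2 Obstacles to Using Fewer Seeds

There are about $(pn)^2$ matches in $A\times B$, and $\Delta$ has size about $p$ times the square root of this number. For uniform $G$, each true seed is compatible with about half of the false matches. By analogy with [1], about $2\log_2(1/p)$ seeds should make $\Delta$ visible to a spectral method.

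Two things stand in the way. First, the compatibility relations are highly dependent, and losing even a logarithm in a norm bound would force the number of seeds to grow with $n$. Second, in a smoothed graph the unknown probabilities $\pi_e$ can dominate the spectrum, and the algorithm cannot subtract them.

Theorem 6 handles the first difficulty. For the second, note that subtracting $\pi_e$ from an edge indicator gives a number of magnitude at least $\varepsilon$ whose *sign* is known. A semidefinite program with nonnegative variables can therefore be analyzed through the centered matrix without ever computing it.

### 2.3 The Seeded Semidefinite Program

For nonempty $R\subseteq A\times B$, consider the following program over symmetric matrices $Q$ indexed by $R$:
$$\text{maximize }\sum_{a,b\in R}Q_{ab}\quad\text{subject to}\quad Q\succeq0,\quad \operatorname{tr}Q=1,\quad Q_{ab}\ge0,\quad Q_{ab}=0\text{ if }a,b\text{ conflict}.\tag{3}$$
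Call a feasible $Q$ *near-optimal* if its value is within 1 of the optimum. The feasible region is bounded. Within the affine space given by the equalities, it contains a ball of inverse-polynomial radius around the matrix with $1/|R|$ on the diagonal and $1/(2|R|^2)$ at compatible positions. So the ellipsoid method finds a near-optimal $Q$ in polynomial time [7].

The procedure **Extend** takes seeds $(u_1,v_1),\dots,(u_j,v_j)\in A\times B$ and does the following.

1. Give each non-seed node of $A$ a *signature* in $\{0,1\}^j$ that records its adjacencies to $u_1,\dots,u_j$. Do the same in $B$ with $v_1,\dots,v_j$. Let $A_\sigma$ and $B_\sigma$ be the nodes with signature $\sigma$.
2. Choose the smallest power of two $h$ that maximizes the number of signatures with $h\le|A_\sigma|<2h$. Call these signatures *selected*, and let $K$ be their number. Let $R$ be the union of $A_\sigma\times B_\sigma$ over the selected $\sigma$. Stop if $R$ is empty.
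3. Find a near-optimal $Q$ for (3), and give each $a\in R$ the weight $Q_{aa}$.
4. Return the seeds, together with every match in $A\times B$ between non-seed nodes whose conflicts in $R$ have total weight at most $\varepsilon/4$.

Step 2 is needed because the signature classes of a smoothed graph can have very different sizes. To analyze Step 4, we use the following standard consequence of Cauchy–Schwarz for distributions $\mu,\nu$:
$$\|\mu-\nu\|_{TV}^2\le1-\Big(\sum_a\sqrt{\mu(a)\nu(a)}\Big)^2.\tag{4}$$

► **Lemma 5.** *Let $R$ consist of $k\ge100\varepsilon^{-2}$ true matches and a set $F$ of false matches. Suppose $Q$ is near-optimal and $\sum_{a,b\in F}Q_{ab}\le10^{-4}\varepsilon^4k$. Then the diagonal of $Q$ is within variational distance $\varepsilon/5$ of the uniform distribution on $R\setminus F$.*

**Proof.** Put $\theta=\varepsilon^2/100$, and write $Q_{ab}=\langle y_a,y_b\rangle$. The matrix with all entries $1/k$ on $R\setminus F$, and zero elsewhere, is feasible and has value $k$. Hence
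$$\sqrt{k-1}\le\Big\|\sum_{a\in R}y_a\Big\|\le\sum_{a\in R\setminus F}\sqrt{Q_{aa}}+\theta\sqrt k.$$
It follows that $\sum_{a\in R\setminus F}\sqrt{Q_{aa}/k}\ge1-1/k-\theta\ge1-2\theta$. By (4), the distance is at most $\sqrt{4\theta}=\varepsilon/5$. ◀

The next theorem will supply the hypothesis on $F$. Its proof is in Section 2.5.

► **Theorem 6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $Z,Z'$ be symmetric random $n\times n$ matrices with zero diagonal and mean-zero entries in $[-1,1]$. Suppose the vectors $(Z_e,Z'_e)$ are independent over unordered pairs $e$; we allow $Z=Z'$. Let $R\subseteq[n]^2$ be a fixed set with at most $N$ distinct first coordinates, each occurring at most $d$ times, for integers $1\le d\le N$. Define a matrix $H$ indexed by $R$ by*
$$H_{(u,v),(w,z)}=\begin{cases}Z_{uw}Z'_{vz}&\text{if }\{u,w\}\ne\{v,z\},\\0&\text{otherwise.}\end{cases}$$
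*Then $\|H\|\le C_0\sqrt{Nd}$ with probability at least $1-n^4e^{-2d}$.*

We now fix the number of seeds. Put $C_1=(2\cdot10^5C_0)^2$ and $\lambda=\log_2\frac{1-\varepsilon}{\varepsilon}$. Let $j$ be the least positive integer with
$$2^j\ge C_1p^{-2}\varepsilon^{-12}(4+j\lambda).\tag{5}$$
Then $j\le2\log_2(1/p)+\log_2\log_2(2/p)+O(\log(1/\varepsilon))$. If $\varepsilon=1/2$, then $\lambda=0$ and $j=2\log_2(1/p)+O(1)$.

► **Theorem 7.** *Suppose that*
$$\varepsilon^jpn\ge\ln^3n.\tag{6}$$
*With probability $1-e^{-\Omega(\ln^3n)}$, Extend returns $\Delta$ on every sequence of $j$ distinct members of $\Delta$, whichever near-optimal $Q$ it uses.*

**Proof.** Fix a sequence $S$ of $j$ distinct nodes of $V$, and define signatures with respect to $S$. The objects in Steps 1 and 2 make sense whether or not $S\subseteq A\cap B$. By (6), $j\le\log_2n$. So there are $e^{O(\ln^2n)}$ sequences and at most $n$ signatures. Each estimate below fails with probability $e^{-\Omega(\ln^3n)}$, which permits a union bound over all of them.

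*The selected classes.* Each of $|A_\sigma|$ and $|B_\sigma|$ is a sum of independent indicators. They have the same mean, which lies between $p(n-j)\varepsilon^j$ and $p(n-j)(1-\varepsilon)^j$. By (6) and the Chernoff bound, both are within a factor 2 of that mean. The sizes $|A_\sigma|$ therefore occupy at most $4+j\lambda$ dyadic intervals. Consequently,
$$K\ge C_1p^{-2}\varepsilon^{-12},\qquad h\ge\tfrac18\ln^3n,\qquad |B_\sigma|\le8h\ \text{ for selected }\sigma.$$

The true matches in $R$ form a set $\Delta_U$, where $U$ is the intersection of $B$ with the union of the selected $A_\sigma$. Given $A$ and the signatures, $k=|U|$ is binomial with mean at least $phK$. So $k\ge phK/2$. In particular, $k\ge100\varepsilon^{-2}$ and $\varepsilon k\ge h$.

*The false matches.* Condition on $A$, $B$ and all adjacencies involving $S$. This fixes $R$, $U$ and the set $F=R\setminus\Delta_U$, while $G-S$ remains $\varepsilon$-smoothed. For pairs $e$ disjoint from $S$, put
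$$Z_e=\mathbf 1[e\in E(G)]-\pi_e,$$
and let all other entries of $Z$ be zero. Apply Theorem 6 to $F$ with $Z'=Z$, $N=8hK$ and $d=8h$. The resulting matrix satisfies $\|H\|\le8C_0h\sqrt K$.

Let $\Sigma$ be the 0/1 matrix on $F$ that links each $(u,v)$ to $(v,u)$ when both are in $F$, so $\|\Sigma\|\le1$. Consider compatible $a=(u,v)$ and $b=(w,z)$ in $F$.

- If $\{u,w\}=\{v,z\}$, then $b=(v,u)$ because $a$ is false. Thus $\Sigma_{ab}=1$ and $H_{ab}=0$.
- Otherwise, $Z_{uw}$ and $Z_{vz}$ have the same sign, and both have magnitude at least $\varepsilon$. Thus $H_{ab}\ge\varepsilon^2$.

Since $H$ has zero diagonal, $I+\Sigma+\varepsilon^{-2}H$ is at least 1 at every position of $F\times F$ where a feasible $Q$ can be nonzero. The restriction $Q_F$ is entrywise nonnegative and positive semidefinite, with trace at most 1. Therefore
$$\sum_{a,b\in F}Q_{ab}\le\langle I+\Sigma+\varepsilon^{-2}H,\,Q_F\rangle\le2+8C_0\varepsilon^{-2}h\sqrt K\le\frac{20C_0}{\varepsilon^2p\sqrt K}\,k\le10^{-4}\varepsilon^4k.$$

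*The output.* By Lemma 5, the weights are within variational distance $\varepsilon/5$ of the uniform distribution on $\Delta_U$. A true match conflicts with nothing in $\Delta_U$, so its conflicts weigh at most $\varepsilon/5$.

By Lemma 2 applied to $G-S$, every false match avoiding $S$ conflicts with at least $\varepsilon k/2$ members of $\Delta_U$, except with probability $n^2e^{-\varepsilon k/8}$. Its conflicts then weigh at least $\varepsilon/2-\varepsilon/5>\varepsilon/4$. So if $S\subseteq A\cap B$, Step 4 returns exactly $\Delta$. ◀

### 2.4 From Alignment to Reconstruction

We can now prove the main result.

► **Theorem 8.** *Fix $\varepsilon\in(0,1/2]$ and let $p$ satisfy (1). There is a randomized algorithm such that an $\varepsilon$-smoothed graph $G$ has the following property with probability $1-O(n^{-4})$: given $T=\lceil3p^{-2}\ln n\rceil$ traces of $G$, the algorithm outputs a graph isomorphic to $G$ with probability at least $1-1/n$. Its running time is*

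1. *$n^{O_\varepsilon(\log(2/p))}$ in all cases;*
2. *$n^{O(\log(1/(p\varepsilon)))}$ if $p$ is constant;*
3. *$n^{2\log_2(1/p)+O(1)}$ if $\varepsilon=1/2$ and $p\ge Cn^{-1/3}\ln n$, for an absolute constant $C$.*

**Proof.** We first align two traces. Suppose (6) holds. Draw $\lceil10(16n)^j\ln n\rceil$ sequences, each consisting of $j$ independent uniform members of $A\times B$. Run Extend on each sequence that forms a clique of size $j$, and select the largest clique returned.

Given (2), we have $j\le\log_2n\le p^2n/4$. So a sequence consists of distinct true matches with probability at least
$$\left(\frac{c-j}{4p^2n^2}\right)^j\ge(16n)^{-j}.$$
At least one such sequence is drawn, except with probability $n^{-10}$. By Theorems 3 and 7, we select $\Delta$ with probability $1-O(n^{-10})$. The time is $n^{j+O(1)}$, because $16^j\le n^4$. Condition (6) holds in cases 2 and 3, so the estimates following (5) give those bounds.

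If (6) fails, then $\log n=O_\varepsilon(\log(2/p))$, and we use Corollary 4 instead. This gives the first bound.

Now align all pairs among the $T\le n$ traces. Some alignment is wrong with probability $O(n^{-8})$. By Markov's inequality, with probability $1-O(n^{-4})$ over $G$, the conditional probability of a wrong alignment is at most $n^{-4}$.

For any $G$, some two nodes never appear together with probability at most $\binom n2(1-p^2)^T\le1/(2n)$. If neither failure occurs, the alignments group the nodes of the traces into $n$ classes, one for each node of $G$. Every adjacency between two classes is then visible in some trace. ◀

► **Corollary 9.** *Under the hypotheses of Theorem 8, with probability $1-O(n^{-4})$ over $G$, the following holds for every $\delta\in(0,1)$. The graph can be reconstructed with probability $1-\delta$ from $O(p^{-2}\log(n/\delta))$ traces, in time $n^{O_\varepsilon(\log(2/p))}\operatorname{polylog}(2/\delta)$.*

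**Proof.** Run the algorithm independently $r=2\lceil2\ln(1/\delta)/\ln n\rceil+1$ times. A majority of the outputs are correct, except with probability $2^rn^{-r/2}\le\delta$.

To identify that majority, apply Theorem 7 with $p=1$. Outside an event of probability $e^{-\Omega(\ln^3n)}$ over $G$, running Extend on all seed sequences finds an isomorphism between any two copies of $G$, in time $n^{O_\varepsilon(1)}$. Any proposed isomorphism can be checked. Return an output that is certified in this way to be isomorphic to more than half of the outputs. ◀

### 2.5 Bounding the Norm: Proof of Theorem 6

We combine decoupling by a random partition (see [16, Section 6.1]) with the trace method. The resulting bound is in the spirit of the estimates of Haagerup and Thorbjørnsen [8] for random matrices with operator coefficients.

We use one standard fact, obtained by integrating the tail bound in [16, Corollary 4.4.8]. Let $W$ be a symmetric matrix of order at most $m$ whose entries on and above the diagonal are independent, have mean zero, and lie in $[-2,2]$. Then, for an absolute constant $C_2\ge1$ and all $q\ge1$,
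$$\mathbb E\|W\|^q\le\big(C_2\sqrt{m+q}\big)^q.\tag{7}$$

Color each unordered pair of nodes red or blue, independently and uniformly. Let $\hat Z$ keep the red entries of $Z$ and let $\hat Z'$ keep the blue entries of $Z'$, with zeros elsewhere. Define a symmetric matrix on $R$ by
$$\hat H_{(u,v),(w,z)}=\hat Z_{uw}\hat Z'_{vz}.$$
Two distinct pairs are red and blue, in that order, with probability $1/4$, and no pair has both colors. So $H$ is the average of $4\hat H$ over colorings. Put $q=2d$. By Jensen's inequality, $\mathbb E\|H\|^q$ is at most $4^q$ times the maximum over colorings of $\mathbb E\operatorname{tr}\hat H^q$.

Fix a coloring, so that $\hat Z$ and $\hat Z'$ are independent. Let $D$ be the set of first coordinates of $R$, and let $R_u=\{v:(u,v)\in R\}$. With $u_{q+1}=u_1$,
$$\operatorname{tr}\hat H^q=\sum_{u_1,\dots,u_q\in D}\Big(\prod_{i=1}^q\hat Z_{u_iu_{i+1}}\Big)\operatorname{tr}\Big(\prod_{i=1}^q\hat Z'[R_{u_i},R_{u_{i+1}}]\Big).$$

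Let $\Lambda=\max_{u,w\in D}\|\hat Z'[R_u,R_w]\|$. Each trace on the right has absolute value at most $n\Lambda^q$. Each block lies inside a principal submatrix of order at most $2d$, so (7) gives
$$\mathbb E\Lambda^q\le n^2\big(C_2\sqrt{4d}\big)^q.$$

The product of entries of $\hat Z$ has expectation zero if the closed walk $u_1,\dots,u_q$ has a loop or uses some pair exactly once. For each remaining walk, the expectation has absolute value at most 1.

To count the remaining walks, take a symmetric matrix $W$ on $D$ with zero diagonal. Let its entries above the diagonal be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These entries have mean zero, and all their higher moments are at least 1. So the number of remaining walks is at most
$$\mathbb E\operatorname{tr}W^q\le n\big(C_2\sqrt{3N}\big)^q.$$

Multiplying these bounds gives $\mathbb E\|H\|^q\le n^4(14C_2^2\sqrt{Nd})^q$. Markov's inequality proves the theorem with $C_0=14eC_2^2$. ◀

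## 3 Reconstruction of Almost All Graphs from Noisy Traces

In the edge flip model of [12], each adjacency in each trace is flipped independently with probability $f$. The true matches no longer form a clique. For uniform $G$, however, the $\pm1$ adjacency matrices are already centered, so a leading eigenvector can replace the semidefinite program.

► **Theorem 10.** *For each fixed $f\in(0,1/2)$ there is a constant $C_f$ such that the following holds for $p\ge C_f\sqrt{\ln n/n}$. A uniformly random graph can be reconstructed from $\lceil C_fp^{-2}\ln n\rceil$ noisy traces in time $n^{O_f(\log(2/p))}$, with probability at least $1-1/n$ over the graph and the traces.*

**Proof.** Take $C_f$ large. There are at most $n$ traces. By the Chernoff bound, once they are consistently labeled, majority votes recover all adjacencies with probability $1-n^{-2}$. So it suffices to align two traces with failure probability $O(n^{-8})$. Each event asserted below fails with at most this probability.

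Fix $A,B$ satisfying (2), and put $\rho=(1-2f)^2$. Let $X,Y$ be the $\pm1$ adjacency matrices of the traces, with zero diagonal and padded with zeros to order $n$. For $a=(u,v)$ and $b=(w,z)$ in $A\times B$, put $P_{ab}=X_{uw}Y_{vz}$. Its mean is $\rho$ if $a,b$ are distinct true matches, or if $a$ is false and $b=(v,u)$. Otherwise its mean is zero.

A *matching* is a subset of $A\times B$ with distinct first coordinates and distinct second coordinates. For nonempty matchings $M',M$, let $P(M',M)=\sum_{a\in M',b\in M}P_{ab}$. Each independent variable $(X_e,Y_e)$ occurs in at most four terms, and there are at most $2|M'||M|$ occurrences in all. The bounded differences inequality gives
$$\Pr\big[|P(M',M)-\mathbb EP(M',M)|\ge t\big]\le2\exp\Big(-\frac{t^2}{16|M'||M|}\Big).\tag{8}$$
In particular, for a fixed $U\subseteq A\cap B$ with $|U|\ge p^2n/4$, all $a\in A\times B$ satisfy
$$\big|P(\{a\},\Delta_U)/|U|-\rho\,\mathbf 1[a\text{ is true}]\big|\le\rho/8.\tag{9}$$

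*Recognizing $\Delta$.* Call a matching $M$ *coherent* if $P(\{a\},M)\ge\rho|M|/2$ for all $a\in M$. By (9), $\Delta$ is coherent. We show that it is the unique largest coherent matching.

There are at most $(2n^2)^m$ choices of $M'\subseteq M$ with $|M|=m$. If $M'$ contains only false matches, then $\mathbb EP(M',M)\le|M'|$. So (8) and a union bound give
$$P(M',M)\le16|M|\sqrt{|M'|\ln n}$$
for all such choices simultaneously.

Let $M$ be coherent with $|M|\ge c$, and let $M'$ be its set of false matches. Coherence and the last display give $|M'|\le1024\rho^{-2}\ln n\le\rho c/8$. Moreover, $M$ and $\Delta$ differ in at most $2|M'|$ matches. By (9), any $a\in M'$ would have $P(\{a\},M)\le3\rho c/8$, contradicting coherence. Hence $M=\Delta$.

*Listing $\Delta$.* Put $\beta=n^{-10}$ if $p<n^{-1/4}$. Otherwise put $\beta=\kappa p^2$, for a small constant $\kappa=\kappa(f)$. Try every matching $M_0$ of size $\ell=\lceil8\rho^{-2}\ln(1/\beta)\rceil=O_f(\log(2/p))$ as the seeds. For each, let $R$ contain the matches $a$ between non-seed nodes with $P(\{a\},M_0)\ge\rho\ell/2$.

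We analyze one fixed choice $M_0\subseteq\Delta$. By Hoeffding's inequality, a false match enters $R$ with probability at most $\beta$, and a non-seed true match is omitted with probability at most $\beta$. If $p<n^{-1/4}$, we list $R\cup M_0$, which equals $\Delta$.

Suppose instead that $p\ge n^{-1/4}$. Given the adjacencies of $u$ to the seeds in $X$, the events $(u,v)\in R$ are independent over $v\ne u$. The events $(u,u)\in R$ are also independent of one another. By the Chernoff bound, each first coordinate occurs in $R$ at most $\lceil5\beta pn\rceil$ times, and the true matches in $R$ form a set $\Delta_U$ with $k=|U|\ge p^2n/4$.

Condition on all entries involving the seeds, which fixes $R$. The restriction $P_R$ is a sum of three matrices:

- the matrix $H$ of Theorem 6, of norm $O(\sqrt\beta\,pn)=O(\sqrt\kappa\,k)$;
- the entries linking a false match $(u,v)$ to $(v,u)$, of norm at most 1;
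- the block on $\Delta_U$, which by (7) is within $O(\sqrt k)$ in norm of the all-$\rho$ matrix.

Let $x$ be the unit vector that is positive and constant on $\Delta_U$ and zero elsewhere. Put $\eta=\rho^2/200$. For small enough $\kappa$,
$$\|P_R-\rho k\,xx^{\mathsf T}\|\le\eta\rho k.$$
Compute a unit vector $y$ with $y^{\mathsf T}P_Ry$ within 1 of the largest eigenvalue. Then $\langle x,y\rangle^2\ge1-3\eta$. By (4), the weights $y_b^2$ are within variational distance $\sqrt{3\eta}\le\rho/8$ of the uniform distribution on $\Delta_U$.

The conditioning does not affect (9) for matches $a$ between non-seed nodes. For all such $a$,
$$\Big|\sum_{b\in R}y_b^2P_{ab}-\rho\,\mathbf 1[a\text{ is true}]\Big|\le3\rho/8.$$
We list $M_0$ together with those $a$ whose weighted sum is at least $\rho/2$. This set is $\Delta$, and selecting the largest coherent matching on the list recovers it. ◀

## 4 Conclusion and Open Problems

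For constant $p$ and $\varepsilon$, an $\varepsilon$-smoothed graph can be reconstructed with high probability in polynomial time from $O(\log n)$ traces. This answers the efficiency question of [11] for constant retention probability, and extends their reconstruction theorem from almost all graphs to random perturbations of every graph. For uniformly random graphs, the same conclusion holds under any fixed flip probability below $1/2$.

**Remaining Questions.** Our exponent grows like $\log(1/p)$, so the running time is not polynomial when $p\to0$. We do not know whether this growth is necessary. It would also be interesting to combine smoothing with noise. The program (3) uses the fact that true matches never conflict, while the eigenvector method needs centered entries, so neither argument covers both.
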